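# Half of the neurons stay anti-aligned: normalised gradient flow fails at infinite width on an orthonormal ReLU teacher

Claude

*Autonomous unpublished manuscript*

## Abstract

We analyse normalised gradient flow on the population square loss of a two-layer ReLU student with fixed, equal readouts. The inputs are standard Gaussian in dimension $M$, and the teacher has $M$ orthonormal neurons. The student neurons start in uniformly random directions, and their norms are held at the value that makes the teacher representable. We prove that, for all sufficiently large $M$, the infinite-width flow never learns the teacher. As $M\to\infty$, all but a vanishing fraction of the neurons settle near the teacher axis with which they initially overlap most, and they keep the sign of that overlap. Half of them therefore stay anti-aligned forever, and the loss stays above $1/200$ at all times. The trap is built by the neurons themselves: they tilt to compensate for the wrong signs, and the kink of the ReLU turns this tilt into a confining force. At finite width $K\to\infty$, the loss bound and the one-half law hold with high probability up to times of order $\log K$.

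## 1 Introduction

Width is the standard remedy for the non-convexity of neural network training. At infinite width the loss of a two-layer network is convex in the distribution of its neurons, and global convergence can be proved when the neurons can change their mass or are driven by noise (Chizat & Bach, 2018; Mei et al., 2018). It is much less clear what width achieves without these ingredients.

A basic test case is a ReLU student learning an orthonormal ReLU teacher from Gaussian inputs. Safran & Shamir (2018) certified spurious minima in this model, and found numerically that one or two extra neurons make them much rarer. Huang et al. (2026) organised the minima into families, indexed by the number of student neurons that point against a teacher neuron. In their simulations these families attract both ordinary and normalised gradient descent. With 17 teacher neurons, one extra student neuron raises the success rate of the normalised dynamics from 14% to 58%. They leave open how large the basins of attraction are.

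Constructing a spurious minimum does not answer this question, because a random start may avoid it. One has to follow the flow from its initial condition, through specialisation, and then for all later times. We do this for normalised gradient flow at infinite width. Throughout, the teacher width $M$ is large and equals the input dimension, and the student norm is the one that makes the teacher representable.

Our **main contributions** are:

- We determine where the flow goes. By time $O(M/\log M)$, nearly every neuron has reached the teacher axis with which it initially overlapped most, with the sign of that overlap, and it stays there. The anti-aligned fraction tends to $1/2$ as $M\to\infty$ (Result 1).
- We solve for the compensation that Huang et al. observed at finite width. Here it is governed by the real root of $Y^3=(\pi/2-1)(1-Y)$, and it keeps the loss above $1/200$ forever (Results 1 and 2).
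- We transfer the loss bound and the one-half law to randomly initialised networks of large finite width $K$, up to a time proportional to $\log K$ (Result 3).

Thus a realisable target, a convex loss and an initial law of full support do not suffice for convergence. Our results concern the normalised dynamics and make no claim about unconstrained gradient flow.

### Further related works

**Spurious minima of ReLU networks.** Arjevani & Field (2021, 2022) construct symmetric families of critical points for the orthonormal teacher, including one at equal widths with half of the neurons anti-aligned. They and Safran et al. (2021) show how added neurons can turn minima into saddles. Zimmermann et al. (2026) give a spurious minimum that survives arbitrary overparameterisation. These results describe the landscape, and do not show that a random start is trapped. Indeed, Arjevani (2023) studies minima that training empirically avoids.

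**Infinite-width dynamics.** Our flow is the spherical mean-field model of Mahankali et al. (2023) and Glasgow et al. (2025), who prove that it learns certain single-index targets. It is also the Wasserstein gradient flow of a maximum mean discrepancy (Arbel et al., 2019). Chizat et al. (2026) prove local convergence for related flows with smooth positive targets, and note that long-time convergence is open in general. Mei et al. (2018) discuss a failure caused by a specially chosen non-monotone activation. To our knowledge, failure from the uniform law has not been proved before for ReLU with an orthonormal teacher.

**Specialisation.** Selection of the largest initial overlap is known from tensor methods and from related network models (Li et al., 2020; Şimşek et al., 2024; Ren et al., 2025), and Appendix B uses this idea. The closest analysis is that of Li et al., whose absolute-value teacher makes signs irrelevant. Zhou et al. (2026) observe that aligned and anti-aligned neurons can contribute equally to the leading nonlinear term of the dynamics. In our setting, anti-alignment has a cost. The main task is to show that this cost neither biases specialisation nor reverses it over infinite time.

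## 2 Problem Formulation and Summary Statistics

Let $X\sim\mathcal N(0,I_M)$. After a rotation, the teacher is $\sum_{m=1}^M\mathrm{ReLU}(e_m\cdot X)$. The student has $K$ neurons with unit readouts and weights $(M/K)u_i$, where $|u_i|=1$.

The norm $M/K$ is the only common norm that matches the teacher's mean, and it makes the teacher representable whenever $M$ divides $K$. At $K=M$ this is the normalised model of Huang et al. For $K>M$ they keep unit norms, which leaves an error that no configuration can remove. Our choice excludes that source of failure.

Let $\mu$ be the distribution of the $u_i$, and let $\nu=\frac1M\sum_m\delta_{e_m}$. The student computes $\phi_\mu(X)=M\int\mathrm{ReLU}(u\cdot X)\,\mu(du)$, and the teacher is $\phi_\nu$. The arc-cosine formula (Cho & Saul, 2009) gives
$$
\mathcal L(\mu)=\tfrac12\mathbb E_X(\phi_\mu-\phi_\nu)^2=\frac{M^2}{4\pi}\iint k(u\cdot w)\,(\mu-\nu)(du)\,(\mu-\nu)(dw),\tag{1}
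$$
where $k(r)=\sqrt{1-r^2}+r(\pi/2+\arcsin r)$. We write
$$
k'(r)=\frac\pi2+r+g(r),\qquad g(r)=\arcsin r-r=\sum_{j\ge2}g_jr^{2j-1}.\tag{2}
$$
Here $g_j>0$, $g_2=1/6$, and $\kappa:=g(1)=\pi/2-1$.

Normalised gradient flow projects each neuron's gradient onto the tangent space of its sphere. With learning rate $2\pi M/K$, it reads
$$
\dot u=-M(I-uu^\top)\int k'(u\cdot w)\,w\,(\mu_t-\nu)(dw),\tag{3}
$$
where $\mu_t$ is the current distribution of the neurons. The loss is non-increasing along (3).

The projected interaction is Lipschitz in $(u,w)$, because $k''(u\cdot w)\,|(I-uu^\top)w|=1$. By the theorem of Dobrushin (1979), (3) has a unique global solution for every initial law, and any two solutions satisfy
$$
W_1(\mu_t,\mu'_t)\le e^{CMt}\,W_1(\mu_0,\mu'_0).\tag{4}
$$
The *infinite-width flow* is the solution with $\mu_0$ uniform on the sphere. It is the limit of independently initialised networks as $K\to\infty$.

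**Definition** (Labels and total overlap). *The label $(m,\sigma)$ of a neuron is the index and sign of the coordinate of $u(0)$ that is largest in absolute value. Its total overlap with the teacher is $z=\sum_i u\cdot e_i$. We denote by $Y_*\approx0.607$ the real root of $Y^3=\kappa(1-Y)$.*

**Result 1** (Dynamical selection). *For every $\theta\in(0,1/2)$ there are $M_\theta$ and $C_\theta$ such that the following holds for the infinite-width flow with $M\ge M_\theta$. There is a set of initial positions of measure at least $1-\theta$ on which, for all $t\ge C_\theta M/\log M$,*
$$
|u(t)-\sigma e_m|\le\theta,\qquad |z(t)-(1+\sigma Y_*)|\le\theta .
$$
*In particular, at all these times, the fraction of neurons within distance $\theta$ of $\{-e_1,\dots,-e_M\}$ lies in $[\frac12-\theta,\frac12+\theta]$.*

**Result 2** (Failure at infinite width). *For all sufficiently large $M$, the infinite-width flow satisfies*
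$$
\inf_{t\ge0}\mathcal L(\mu_t)>\frac1{200},\qquad\text{although}\qquad\min_\mu\mathcal L(\mu)=0 .
$$

**Result 3** (Large finite width). *Fix $\theta\in(0,1/4)$ and a sufficiently large $M$. Initialise $K$ neurons independently and uniformly. There is an absolute $c>0$ such that, with probability tending to one as $K\to\infty$, the following hold for all $t\le cM^{-2}\log K$:*

1. *The loss exceeds $1/200$.*
2. *If $t\ge C_\theta M/\log M$, the fraction of neurons within distance $2\theta$ of $\{-e_1,\dots,-e_M\}$ differs from $1/2$ by at most $2\theta$.*

The teacher's variance is of order $M$, so Result 2 bounds the relative error below by order $1/M$. The error in the weights is macroscopic.

## 3 Dynamical selection and consequences for optimisation

This section explains the mechanism. The proofs are in the appendices.

### 3.1 Specialisation ignores the sign

The law $\mu_t$ is invariant under permutations of the coordinates. The linear and quadratic parts of the kernel therefore act on a neuron only through $z$. The direction of its remaining components is moved by $g$ alone.

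Early on, that force is approximately cubic in each overlap. The largest overlap in absolute value wins, whichever sign it has. The delicate point is that the two largest initial overlaps differ only by a relative amount of order $1/\log M$. The preference for positive overlaps must be kept below this precision for a time of order $M/\log M$.

### 3.2 Compensation

The linear part of the kernel forces the average of $z$ to be close to $1$. Neurons placed exactly at $\pm e_m$ in equal numbers would give average $0$, so all neurons tilt towards $\sum_m e_m$. Their total overlaps approach $1+\sigma Y$, where
$$
\dot Y\approx\kappa(1-Y)-Y^3 .
$$
The variance of $z$ settles near $Y_*^2$. The quadratic part of the kernel then contributes a loss of about $Y_*^4/(8\pi)$.

### 3.3 Compensation builds a barrier

Each neuron now sits near an axis where the teacher's attraction almost cancels the repulsion of the other students. At infinite width a single neuron has no mass, so it leaves no vacancy that could pull it back. Its fate is decided by forces of order $1/M$.

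The tilt separates the aligned and anti-aligned groups on each axis by an angle of order $M^{-1/2}$. A neuron at angle $\vartheta$ from the axis feels this separation through the factor $g'(\cos\vartheta)\sin\vartheta$. For a smooth kernel this factor would vanish as $\vartheta\to0$. For ReLU it tends to $1$. At a small fixed angle $\vartheta$, the inward speed of a neuron of sign $\sigma$ is at least
$$
\frac1M\Big[\frac12+\sigma(1-Y_*)-\frac12(1-Y_*)^2-O(\vartheta)\Big].\tag{5}
$$
For $\sigma=-1$, the leading term is positive exactly when $Y_*>2-\sqrt2\approx0.586$. Since $Y_*\approx0.607$, the anti-aligned neurons cannot leave.

## 4 Conclusions

For a large orthonormal ReLU teacher in dimension $M$, infinite-width normalised gradient flow finds the teacher's axes and orients half of its neurons wrongly. Moving mass directly from $\mu_t$ to $\nu$ would lower the loss, by convexity. A neuron of fixed norm has to travel instead, and (5) prevents it. The freedom to change mass in the theory of Chizat & Bach therefore cannot simply be dropped, even for this teacher.

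We have not treated unconstrained gradient flow, input dimension larger than $M$, or the limit $t\to\infty$ at fixed $K$. In particular, the basin probabilities at $K=M$ remain open. Our threshold on $M$ is not explicit.

# Appendix

- **Appendix A** derives the equations of motion and bounds that hold at all times.
- **Appendix B** follows the flow through specialisation.
- **Appendix C** proves that the specialised neurons stay trapped.
- **Appendix D** deduces Results 1–3.

Throughout, $M$ is large and $\ell=\log M$. The notation $o(1)$ refers to $M\to\infty$ with all other parameters fixed, uniformly over the times and neurons concerned. Subscripts on vectors now denote coordinates. Functions and powers act on vectors entrywise, and $p_j(x)=\sum_ix_i^j$.

## A Dynamics

### A.1 Equations of motion

Let $\Pi=I-\mathbf 1\mathbf 1^\top/M$. For a neuron $u$, set
$$
x=\Pi u,\qquad \hat x=x/|x|,\qquad s=z/\sqrt M,\qquad \zeta=\sqrt M\operatorname{artanh}s .
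$$
Then $|x|^2=1-s^2$. The two points with $x=0$ are fixed by symmetry, so no other trajectory reaches them, and we ignore them.

Write $\mathbb E$ for the average over a second neuron $w\sim\mu_t$, with corresponding quantities $y=\Pi w$, $z_w$ and $s_w$. Then
$$
u\cdot w=\xi+\tau,\qquad \xi=x\cdot y,\qquad \tau=ss_w .
$$
By uniqueness, the flow commutes with permutations of the coordinates. Inside $\mathbb E$ we may therefore first take the average $\mathbb E_\pi$ over permutations of $w$, which leaves $\tau$ unchanged. We have
$$
\mathbb E_\pi y=0,\qquad M\mathbb E_\pi(a\cdot y)^2=\tfrac M{M-1}|\Pi a|^2|y|^2 .\tag{6}
$$
By Cauchy–Schwarz, for any scalar function $R$ of $w$,
$$
|M\mathbb E_\pi[Ry]|\le|y|\,(2M\mathbb E_\pi R^2)^{1/2}.\tag{7}
$$

The summary statistics we need are
$$
h=\tfrac\pi2M(1-\mathbb Ez_w),\qquad \beta=\tfrac M{M-1}(\mathbb Ez_w^2-1),\qquad v=\operatorname{Var}z_w,\qquad \delta=1-\mathbb Ep_4(y),
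$$
$$
\psi(r)=g(r)-\mathbb E\sum_iy_i\,g(ry_i)=\sum_{j\ge2}g_j\big(1-\mathbb Ep_{2j}(y)\big)r^{2j-1}.
$$
The function $\psi(r)/r^3$ is even, non-decreasing in $|r|$, and lies in $[\delta/6,\kappa]$.

By (6), the first two terms of (2) generate the potential $-hz/M+\beta z^2/(2M)$ on the sphere, up to a constant. The force generated by $g$ has centred part $F$ and coordinate sum $f$, where
$$
F=\Pi g(u)-M\mathbb E[g(u\cdot w)y],\qquad f=\sum_ig(u_i)-M\mathbb E[g(u\cdot w)z_w].
$$
In each formula, the first term is the second with $\nu$ in place of $\mu_t$.

The unprojected force is thus $F+(h-\beta z+f)\mathbf 1/M$. Projecting it onto the tangent space, and setting $\Lambda=x\cdot F/|x|^2$, gives
$$
\dot x=F+(\text{scalar})\,x,\qquad \dot\zeta=\frac{\dot z}{|x|^2}=h-\beta z+f-\Lambda z .\tag{8}
$$

### A.2 Estimates for the force

**Lemma 1.** *Fix $j\ge2$. For centred $x,y$ with $|y|\le1$,*
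$$
M\mathbb E_\pi\xi^j=p_j(x)p_j(y)+M^{-1}P_j(x),\qquad |M\mathbb E_\pi\xi^j|\le C_j\|x\|_j^j .
$$
*Here $P_j$ is a linear combination of products $p_{j_1}(x)\cdots p_{j_r}(x)$ with all $j_i\ge2$ and $\sum j_i=j$. Its coefficients do not depend on $x$ and are bounded by $C_j$.*

*Proof.* Expand $\xi^j$ and group the index tuples by their pattern of equalities. A pattern with $r$ blocks contributes
$$
\frac{S(x)S(y)}{M(M-1)\cdots(M-r+1)},
$$
where $S$ is the corresponding monomial summed over $r$ distinct indices. By inclusion–exclusion, $S$ is a fixed integer combination of products of at most $r$ power sums, of total degree $j$. Products containing $p_1$ vanish, so $|S(y)|\le C_j$. The one-block pattern gives the main term, and the others give $P_j$. Finally, Hölder's inequality gives $|p_i(x)|\le M^{1-i/j}\|x\|_j^i$, so $|S(x)|\le C_jM^{r-1}\|x\|_j^j$. ∎

**Lemma 2.** *Let the law of $w$ be permutation invariant, with $\mathbb Ez_w^2\le B$ for a fixed $B\ge1$.*

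*(a) For every $u$, $|F-\Pi\psi(x)|\le o(1)|x|$. In particular $|F|\le|x|$ and $-o(1)\le\Lambda\le\psi(1)+o(1)$. If $|s|\le M^{-1/4}$, the assumption on $\mathbb Ez_w^2$ is not needed.*

*(b) If $|s|\le1/2$, then*
$$
F=\Pi\big[\tfrac{\delta'}6x^3+bx^2\big]+\lambda x+\mathcal E,
$$
*where $|\delta'-\delta|+|\lambda|\le C_B/M$, $\;|b|\le C_B|s|/\sqrt M$ and $|\mathcal E|\le C_B(\|x\|_{10}^5+\|x\|_4^2/M)$.*

*(c) For every $u$, with an absolute constant $C$,*
$$
\operatorname{sgn}(z)f\le3\sqrt B,\qquad |f|\le C\sqrt B\,\|x\|_4^2+C|z|s^2(v+B^2/M).
$$

*Proof.* We estimate the student terms. The same estimates apply to $\nu$, for which $z_w=1$ and $p_j(y)=1+O_j(1/M)$.

(a) We first remove $\tau$. Put $R=g(\xi+\tau)-g(\tau)-g(\xi)$, and note that $\mathbb E_\pi[g(\tau)y]=0$.

If $|\tau|\le M^{-1/4}$, then $|R|\le o(1)|\xi|$. This follows from smoothness of $g$ when $|\xi|\le1/2$, and from uniform continuity otherwise. By (6) and (7), these $w$ contribute $o(1)|x|$.

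The remaining $w$ have mass at most $B/\sqrt M$, and there are none if $|s|\le M^{-1/4}$. For them we use
$$
|g(a)-g(a')|\le|\arcsin a-\arcsin a'|\le\frac{\pi|a-a'|}{\sqrt{1-a'^2}} .
$$
The second inequality follows from the formula for a difference of sines and the concavity of cosine. Since $1-\tau^2\ge|y|^2$, we get $|R|\le(1+\pi/|y|)|\xi|$. Hence $|M\mathbb E_\pi[Ry]|\le C|x|$, and these $w$ also contribute $o(1)|x|$.

Now truncate the series for $g(\xi)$ and for $\psi$ at $j=J$. By (7), this costs at most $C|x|\sum_{j>J}g_j$. For each remaining term, differentiating Lemma 1 in $x$ gives
$$
M\mathbb E_\pi[\xi^{2j-1}y]=p_{2j}(y)\,\Pi x^{2j-1}+O_j(|x|/M).
$$
Let $M\to\infty$ and then $J\to\infty$.

(b) Differentiating Lemma 1 for $j=4,3,2$ gives, with scalar coefficients,
$$
M\mathbb E_\pi[(\xi+\tau)^3y]=\big(p_4(y)+O(1/M)\big)\Pi x^3+O(|\tau|)\,\Pi x^2+O(1/M+\tau^2)\,x .
$$
Let $\tilde g(r)=g(r)-r^3/6$. Since $|\tau|\le1/2$,
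$$
\tilde g(\xi+\tau)=\tilde g(\tau)+\tilde g'(\tau)\xi+O(\tau^2\xi^2+|\xi|^5).
$$
This is Taylor's formula when $|\xi|\le1/4$, and is trivial otherwise. The first term contributes zero, and the second contributes $O(\tau^2)x$. By (7) and Lemma 1, the last contributes a vector of norm $O(\tau^2\|x\|_4^2+\|x\|_{10}^5)$. Now use $\mathbb E\tau^2\le Bs^2/M$.

(c) The function $g$ is increasing and $\tau$ has the sign of $zz_w$. Therefore
$$
\operatorname{sgn}(z)\,z_w\,g(\xi+\tau)\ge\operatorname{sgn}(z)\,z_w\,g(\xi)\ge-|z_w|\xi^2 .
$$
With (6) and $\sum_i|g(u_i)|\le1$, this gives the first bound. For the second, combine
$$
|g(\xi+\tau)|\le4|\xi|^3+4|\tau|^3,\qquad M\mathbb E_\pi|\xi|^3\le C\|x\|_4^2,\qquad \mathbb Ez_w^4\le C(B^2+Mv).
$$
The middle bound is Cauchy–Schwarz and Lemma 1. The last uses $|z_w|\le\sqrt M$. ∎

### A.3 Bounds for all times

**Lemma 3.** *Let $\chi(t)=1+Me^{-Mt}$. There are absolute constants $B,C$ such that, for all $t\ge0$,*
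$$
\mathbb Ez_w^2\le B,\qquad |h|\le C\chi,\qquad |\beta-v|\le C\chi/M .
$$
*Moreover, every neuron satisfies*
$$
\tfrac d{dt}|\zeta|\le C\chi-(v+\Lambda)|z| .\tag{9}
$$

*Proof.* Initially $\mathbb Ez_w=0$ and $\mathbb Ez_w^2=1$. Take $B$ large, and work up to the first time at which $\mathbb Ez_w^2=B$.

Average the equation for $\dot z$ in (8). Lemma 2(a,c) and the bound $\mathbb E|z_w|s_w^2\le B/\sqrt M$ give
$$
\tfrac d{dt}\mathbb Ez_w=(1+o(1))h-\beta\,\mathbb Ez_w+O(\sqrt B),
$$
with an absolute implied constant. Since $\mathbb Ez_w=1-2h/(\pi M)$ and $|\beta|\le B$, this reads
$$
\dot h=-\tfrac\pi2M\big[(1+o(1))h+R\big],\qquad |R|\le2B .
$$
Hence $|h|\le2Me^{-Mt}+3B$. By (8) and Lemma 2(c),
$$
\tfrac d{dt}|\zeta|\le2Me^{-Mt}+4B-(\beta+\Lambda)|z| .\tag{10}
$$

Let $N^2=\mathbb E(|z_w|-16)_+^2$. Whenever $N^2\ge B/3$, we have $\beta+\Lambda\ge B/4$. Then (10) gives $\frac d{dt}|z|\le2Me^{-Mt}$ for every neuron with $|z|\ge16$, and so $\dot N\le2Me^{-Mt}$. It follows that $N\le\sqrt{B/3}+2$. Thus
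$$
(\mathbb Ez_w^2)^{1/2}\le\sqrt{B/3}+18<\sqrt B,
$$
and the stopping time is infinite.

The bound on $\beta-v$ follows from $|1-\mathbb Ez_w|\le C\chi/M$. Together with (10), it gives (9). ∎

## B Specialisation

For a neuron with label $(m,\sigma)$, let $\vartheta$ be the angle between $\sigma\hat x$ and $\Pi e_m$.

**Proposition 4.** *Fix a small $\epsilon>0$. For large $M$ there are a time $T\in[1/4,\,C_\epsilon M/\ell]$ and a permutation-invariant set $\mathcal T$ of initial positions with the following properties. Its measure is at least $1-C\sqrt\epsilon$, with $C$ absolute. At time $T$, every neuron of $\mathcal T$ satisfies $\vartheta\le2\epsilon^{1/4}$ and $|z|\le\epsilon^{-1/4}$.*

*Proof.* Let $T$ be the first time at which $\delta=\epsilon$, possibly infinite. Initially $\delta=1-o(1)$. In Steps 1–3, constants may depend on $\epsilon$.

Put $U_0=\|x(0)\|_\infty$ and $\gamma=\ell^{-5/4}$. Call a neuron *good* if, at time zero:

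- $|z|\le\ell$, $\;\ell\le MU_0^2\le3\ell$, and $p_4(x)\le4/M$;
- every coordinate of $x$ except one is at most $(1-\gamma)U_0$ in absolute value;
- at most $M^{0.9}$ coordinates of $x$ exceed $U_0/2$ in absolute value.

Good neurons have measure $1-o(1)$. To see this, write $u(0)$ as a normalised Gaussian vector. The first and third conditions follow from Gaussian tail bounds and the law of large numbers. The second holds because the gap between the two largest of $M$ absolute Gaussians, multiplied by $\sqrt{2\ell}$, converges to an exponential law. Centring shifts each coordinate by at most $\ell/M=o(\gamma U_0)$, so the largest coordinate of $x(0)$ has the label's index and sign. When following one neuron, we call that index $1$.

A good neuron is *early* until $\|\hat x\|_\infty$ first reaches $M^{-1/5}$. Let $T_1$ be the minimum of $T$ and the first time at which the early neurons have mass at most $\epsilon/2$.

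**Step 1: the largest coordinate wins.** Consider an early neuron before $T_1$. Assume that $|s|\le\ell^{-0.95}$ so far; Step 2 justifies this.

Write $x=\rho q$, where $\rho(0)=1$ and $\rho$ absorbs all scalar multiples of $x$ in (8) and in Lemma 2(b). Then
$$
\dot q_i=aq_i^3+b'q_i^2+d_i,\qquad d_i=\frac{\mathcal E_i}\rho-\frac{ap_3(q)+b'p_2(q)}M,
$$
with $a=\rho^2\delta'/6$ and $b'=\rho b$. Set $\Delta=M^{-1/2}\ell^{-0.9}$, so that $\Delta=o(\gamma U_0)$. We work as long as
$$
\tfrac12\le|q|\le2,\qquad \int_0^t\|d\|_\infty\le\Delta .\tag{11}
$$
Under (11), $a$ is bounded above and below by positive constants, and $|b'|\le a\Delta$.

Let $\tilde q_i=q_i-\int_0^td_i$. Define $P=\sigma\tilde q_1-2\Delta$, and $N_i=|\tilde q_i|+2\Delta$ for $i\ne1$. Then
$$
\dot P\ge aP^3,\qquad \dot N_i\le aN_i^3,\qquad P\le\sigma q_1\le2P,\qquad |q_i|\le N_i .
$$
The first inequality gives $2\int_0^ta\le P(0)^{-2}$. Since $P\le2M^{-1/5}$, it also gives
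$$
t\le CM/\ell,\qquad \int_0^tP^2\le C\ell,\qquad \int_0^tP^j\le CM^{-(j-2)/5}\quad(j=4,5).\tag{12}
$$
The second inequality then yields
$$
N_i(t)\le N_i(0)\big(1-N_i(0)^2/P(0)^2\big)^{-1/2}.
$$
Hence $|q_i|\le CU_0/\sqrt\gamma\le\ell^2/\sqrt M$ for every $i\ne1$. Also $|q_i|\le2N_i(0)$ for all but $M^{0.9}$ indices. It follows that $\sum_{i\ne1}q_i^4\le C/M$, and that
$$
\|q\|_3^3\le C(P^3+M^{-1/2}),\qquad \|q\|_4^2\le C(P^2+M^{-1/2}),\qquad \|q\|_{10}^5\le C(P^5+\ell^6M^{-2}).
$$
Lemma 2(b), together with $\sum_iq_i=0$, now gives
$$
\|d\|_\infty\le C\big(P^5+P^2/M+M^{-3/2}\big),\qquad \big|\tfrac d{dt}|q|^2\big|+|\Lambda|\le C(P^4+1/M).
$$
By (12), $\int\|d\|_\infty\le C/(\ell\sqrt M)=o(\Delta)$ and $|q|=1+o(1)$. So (11) never fails. We also obtain
$$
\int_0^t\|x\|_4^2\le C\sqrt M/\ell,\qquad \int_0^t|\Lambda|\le C/\ell .\tag{13}
$$
If the neuron stops being early by time $T_1$, then at that moment $\sigma\hat x_1=M^{-1/5}$, and all its other coordinates are $o(M^{-1/5})$.

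**Step 2: the total overlap stays small.** Work up to a time $t<T_1$ until which all early neurons have satisfied $|s|\le\ell^{-0.95}$. Let $Z$ be the supremum of $|\zeta|$ over all good neurons, at the times up to $t$ when they are early. We have $z=\zeta(1+O(s^2))$. By (8) and Lemmas 2(c) and 3,
$$
\dot\zeta=h-v\zeta+O\Big(\|x\|_4^2+Z\big(|\Lambda|+\chi/M+vs^2\big)\Big).
$$
Let $\zeta_0$ solve $\dot\zeta_0=h-v\zeta_0$ with $\zeta_0(0)=0$. This function is the same for all neurons. Because $v\ge0$, we have $\int_0^tv(t')\exp(-\int_{t'}^tv)\,dt'\le1$. Variation of constants, (12) and (13) give
$$
|\zeta-\zeta_0|\le C\sqrt M/\ell+o(1)Z
$$
for every early neuron.

Before $T_1$, the early neurons have mass greater than $\epsilon/2$. By Lemma 3, at each time one of them has $z^2\le2B/\epsilon$. Comparing with that neuron bounds $\zeta_0$, and we obtain $Z\le C\sqrt M/\ell+o(1)Z$. Thus $|s|\le C/\ell$ for all early neurons.

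This strictly improves the assumption of Step 1. For fixed $M$ all speeds are bounded, so by continuity both steps hold up to $T_1$. In particular, $T_1\le CM/\ell$.

**Step 3: from a small overlap to the axis.** Follow a neuron that stopped being early by time $T_1$, until time $T$. Put $U=\sigma x_1$ and $\hat U=U/|x|$. We work as long as
$$
|s|\le\tfrac12,\qquad \hat U\ge M^{-1/5},\qquad |x_i|\le U/2\quad(i\ne1).\tag{14}
$$
In this region,
$$
|F-\psi(x)|=o(U^3).\tag{15}
$$
Indeed, $|\Pi\psi(x)-\psi(x)|\le U/\sqrt M$. Lemma 2(b) therefore bounds the left side by $C(U^4+U/\sqrt M)\le CU^3(U+M^{-1/10})$. When $U$ exceeds any fixed positive number, Lemma 2(a) gives (15) directly.

For $i\ne1$ we have $\psi(x_i)/x_i\le\frac14\psi(U)/U$, and $\psi(U)/U\ge\epsilon U^2/6$. On a face $|x_i|=U/2$, it follows that
$$
\tfrac d{dt}\log|x_i/x_1|\le-\epsilon U^2/8+o(U^2)<0 .
$$
Throughout (14), it follows that
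$$
\tfrac d{dt}\log\hat U=\sum_i\hat x_i^2\Big(\frac{\psi(U)}U-\frac{\psi(x_i)}{x_i}\Big)+o(U^2)\ge U^2\Big(\frac\epsilon8(1-\hat U^2)-o(1)\Big).
$$
So the last two conditions of (14) persist. Moreover, $\frac d{dt}\hat U\ge c\hat U^3$ whenever $\hat U^2\le1-\epsilon/10$. The ascent to this level takes time at most $CM^{2/5}$, and $\hat U$ does not fall below it afterwards.

During the ascent, $\int U^3\le C$ and $\Lambda\ge-o(U^3)$. By (9), $|\zeta|$ grows by at most $CM^{2/5}+o(\sqrt M)$. After the ascent $\Lambda\ge c$, so $|\zeta|$ decreases whenever $|z|$ exceeds a constant. Hence $s=o(1)$ throughout, and (14) holds up to $T$. After the ascent we also have $p_4(x)\ge1-\epsilon/4$.

**Step 4: conclusion.** Suppose that $T>T_1+CM^{2/5}$. By that time, all neurons except a mass $\epsilon/2+o(1)$ have completed the ascent. Then $\delta<\epsilon$, a contradiction. Hence $T\le C_\epsilon M/\ell$.

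Let $\mathcal T$ consist of the good neurons that stopped being early by $T_1$ and that satisfy, at time $T$,
$$
p_4(x)\ge1-\sqrt\epsilon,\qquad |z|\le\epsilon^{-1/4}.
$$
By Markov's inequality, these two conditions exclude mass at most $(1+B)\sqrt\epsilon$. If $T_1<T$, the neurons still early at $T_1$ have mass at most $\epsilon/2$. If $T_1=T$, they are already excluded by the condition on $p_4$. This proves the bound on the measure of $\mathcal T$.

On $\mathcal T$, (14) holds at time $T$, and $\cos^2\vartheta\ge\hat U^2\ge p_4(x)$. This gives $\vartheta\le2\epsilon^{1/4}$. Finally, $\hat x$ has speed at most $|F|/|x|\le1$, so $T\ge1/4$. ∎

## C Trapping

Fix a sufficiently small $\theta>0$. Then fix $\epsilon$ sufficiently small in terms of $\theta$, and take $M$ large. Constants without subscripts, including those in $O(\theta)$, are absolute.

Call the neurons of $\mathcal T$ *tagged*. Let $[T,T_2)$ be the maximal interval on which all tagged neurons satisfy
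$$
\vartheta\le\theta,\qquad |z|\le\ell .\tag{16}
$$
On this interval, each tagged neuron lies within $2\theta$ of its point $\sigma e_m$. We will show that $T_2=\infty$.

### C.1 Compensation

**Lemma 5.** *On $[T,T_2)$, tagged neurons satisfy $|z|\le C_\epsilon$. There is a time $T'\le C(T+\ell)$ such that, on $[T',T_2)$,*
$$
z=1+\sigma Y_*+O(\theta)\quad\text{for tagged neurons},\qquad \mathbb Ez_w^2=1+Y_*^2+O(\theta).
$$

*Proof.* Set $Y=\mathbb E[1_{\mathcal T}\,\sigma_wz_w]$. We first compute $f$ for a tagged neuron $u$. Since $g(\cos\phi)=\kappa-O(\phi)$, the teacher term is $\sigma\kappa+O(\theta)$.

For the student term, (6) gives $M\mathbb E_\pi(u\cdot w)^2\le2+\ell^2s_w^2$, and $\ell^2\,\mathbb E|z_w|s_w^2=o(1)$. By Cauchy–Schwarz, untagged $w$ contribute at most $C\epsilon^{1/4}+o(1)$.

A permuted tagged $w$ shares its axis with $u$ with probability $1/M$. In that case $g(u\cdot w)=\sigma\sigma_w\kappa+O(\theta)$. Otherwise $|g(u\cdot w)|\le C\theta(u\cdot w)^2$. Hence
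$$
f=\sigma\kappa(1-Y)+O(\theta).
$$
Also $\psi(1)=\mathbb E[\kappa-\sum_iy_ig(y_i)]=O(\theta)$, so $\Lambda=O(\theta)$. As $t\ge1/4$, we have $\chi\le2$. For tagged neurons, (8) becomes
$$
\dot z=h-vz+\sigma\kappa(1-Y)+O\big(\theta(1+|z|)\big).\tag{17}
$$
The sign $\sigma$ is exactly fair under $\mu_0$, so $\mathbb E[1_{\mathcal T}\sigma_w]=O(\sqrt\epsilon)$. Multiplying (17) by $\sigma$ and averaging gives
$$
\dot Y=\kappa-(\kappa+v)Y+O(\theta).\tag{18}
$$

*The variance becomes positive.* We have $0\le v\le B$ and $|Y|\le\sqrt B$. By (18), $\dot Y\ge\kappa/3$ whenever $Y\le\kappa/(2\kappa+2B)$. So $Y$ stays above this level from time $T+C$ on. By Cauchy–Schwarz,
$$
v\ge\big(\mathbb E[1_{\mathcal T}\sigma_w(z_w-\mathbb Ez_w)]\big)^2=Y^2-O(\theta).
$$
Thus $v\ge c$ from time $T+C$ on. By (9), every neuron, tagged or not, then satisfies
$$
\tfrac d{dt}|\zeta|\le C-c|z| .\tag{19}
$$
Together with (9) on $[T,T+C]$, this proves $|z|\le C_\epsilon$ for tagged neurons.

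*Untagged neurons carry little variance.* Consider any neuron with $|s(0)|\le1/2$. By (9), $|\zeta(T+C)|\le C\sqrt M(T+1)$. By (19), $|\zeta|$ then decreases at speed at least $c\sqrt M$ while it exceeds $\sqrt M$. Below that level $|z|\ge|\zeta|/2$, so it decreases exponentially to a constant. Hence $|z|\le C$ after a time $C(T+\ell)$.

The remaining neurons have mass at most $2e^{-M/8}$ and satisfy $z^2\le M$. So from that time on, $\mathbb E[1_{\mathcal T^c}z_w^2]=O(\sqrt\epsilon)$.

*Relaxation.* By (17), the difference $D$ between the total overlaps of two tagged neurons of equal sign now obeys $\dot D=-vD+O(\theta)$. Thus $D=O(\theta)$ after a further time $\ell$. Each sign has mass $1/2+O(\sqrt\epsilon)$, and $\mathbb Ez_w=1+o(1)$. Therefore
$$
z=1+\sigma Y+O(\theta),\qquad v=Y^2+O(\theta).
$$
Equation (18) becomes $\dot Y=\kappa(1-Y)-Y^3+O(\theta)$. The cubic has derivative at most $-\kappa$, so $Y=Y_*+O(\theta)$ after a further time $\ell$. ∎

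### C.2 The barrier

For a tagged neuron, write $\omega=\sigma z-1$.

**Lemma 6.** *On $[T,T_2)$, every tagged neuron with $\vartheta\in[\theta/2,\theta]$ satisfies*
$$
M|x|\,\dot\vartheta\le-\mathbb E\Big[1_{\mathcal T}\big(\tfrac12\omega_w^2-\omega\,\omega_w\big)\Big]+C\theta(1+|z|).
$$

*Proof.* The field $F$ is odd in $u$. We may therefore replace $u$ by $\sigma u$, so that $z=1+\omega$, and call the neuron's index $1$. Let $n$ be the centred unit vector, tangent at $\hat x$, that points away from $\Pi e_1$. Since $|z|\le C_\epsilon$,
$$
u_1=\cos\vartheta+o(1),\qquad n_1=-\sin\vartheta+o(1),\qquad \sum_{i\ne1}u_i^2\le2\theta^2 .
$$
The same estimates hold with $x$ in place of $u$. By (8),
$$
|x|\,\dot\vartheta=n\cdot F=-\mathbb E\big[\Phi(w)-\Phi(e_1)\big],\qquad \Phi(w)=M\mathbb E_\pi\big[g(u\cdot w)\,n\cdot w\big].\tag{20}
$$
The function $\Phi$ is even. Let $\phi$ be the angle from $w$ to the nearest point $\sigma_we_m$, and put $\omega_w=\sigma_wz_w-1$. For tagged $w$ this agrees with the earlier notation. We split at a small threshold $\phi_0=\phi_0(\theta,\epsilon)$.

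*Case $\phi\le\phi_0$.* Replace $w$ by $\sigma_ww$. Conditioning on the position $i$ of its largest coordinate gives
$$
\Phi(w)=\sum_i\mathbb E_i\big[g(u_i+\alpha_i)(n_i+\alpha_i')\big],\qquad \alpha_i=u\cdot q^{(i)},\quad \alpha_i'=n\cdot q^{(i)} .
$$
Here $q^{(i)}$ is the permuted vector minus $e_i$. Its $i$-th entry is $\cos\phi-1$. Its other entries are uniformly permuted, have squared norm $\sin^2\phi$, and have sum $S=\omega_w+O(\phi^2)$, with $S^2\le M\phi^2$. Since $\sum_i n_i=0$,
$$
\mathbb E_i\alpha_i=-(1-\cos\phi)u_i+\frac{S(z-u_i)}{M-1},\qquad \mathbb E_i\alpha_i'=-(1-\cos\phi)n_i-\frac{Sn_i}{M-1}.
$$
Formula (6) in dimension $M-1$ gives
$$
\mathbb E_i(\alpha_i^2+\alpha_i'^2)\le C\phi^4(u_i^2+n_i^2)+C_\epsilon\phi^2/M .
$$

Expand each summand to first order in $(\alpha_i,\alpha_i')$. The terms of order zero sum to $\Phi(e_1)$ exactly.

For $i=1$, the argument of $g$ stays below $\cos(\theta/4)$, so the remainder is at most $C_\theta(\alpha_1^2+\alpha_1'^2)$. For $i\ne1$, it is at most $C(|u_i|+\phi)(\alpha_i^2+\alpha_i'^2)$. The expected remainders therefore sum to at most $C_{\theta,\epsilon}\,\phi^2(\phi+M^{-1/2})$. We choose $\phi_0$ so that this is at most $\theta\phi^2$.

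The first-order terms are $\sum_i[g'(u_i)n_i\,\mathbb E_i\alpha_i+g(u_i)\,\mathbb E_i\alpha_i']$. Since $g'(\cos\vartheta)=1/\sin\vartheta-1$,
$$
g'(u_1)n_1=-1+O(\theta),\qquad \sum_{i\ne1}|g'(u_i)n_i|+\sum_i|g(u_i)n_i|=O(\theta).
$$
Using also $z-u_1=\omega+O(\theta)$, we obtain
$$
\Phi(w)-\Phi(e_1)=\big(1+O(\theta)\big)\frac{\phi^2}2-\frac{\omega_w}M\Big(\omega+O\big(\theta(1+|z|)\big)\Big).
$$
By Cauchy–Schwarz, $\omega_w^2\le M|w-e_m|^2\le M\phi^2$. Hence
$$
M\big[\Phi(w)-\Phi(e_1)\big]\ge\tfrac12(1-C\theta)\,\omega_w^2-\omega\,\omega_w-C\theta(1+|z|)\,|\omega_w| .\tag{21}
$$

*Case $\phi>\phi_0$.* Apply Lemma 2(a) to the uniform law on the permutations of $w$. This is allowed because $|s|\le M^{-1/4}$. Uniformly in $w$,
$$
\Phi(w)-\Phi(e_1)=\sum_{j\ge2}g_j\big(1-p_{2j}(y)\big)\big(-n\cdot x^{2j-1}\big)+o(1).
$$
For small $\theta$ and every $j\ge2$,
$$
-n\cdot x^{2j-1}\ge\tfrac\theta3\,2^{1-2j}-(2\theta)^{2j-1}\ge\tfrac\theta6\,2^{1-2j}.
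$$
Also $p_4(y)\le\|y\|_\infty^2\le\cos^2\phi_0+o(1)$. Thus $\Phi(w)-\Phi(e_1)\ge c_{\theta,\epsilon}>0$. If $w$ is tagged, the right side of (21) is at most $C_\epsilon$, so (21) holds in this case too.

We have shown (21) for all tagged $w$. For untagged $w$, both cases give
$$
M[\Phi(w)-\Phi(e_1)]\ge-C(1+|z|)(1+|z_w|).
$$
By Cauchy–Schwarz, their total contribution is at least $-C\epsilon^{1/4}(1+|z|)$. Insert these bounds in (20) and use $\mathbb Ez_w^2\le B$. ∎

### C.3 No neuron escapes

Consider a tagged neuron with $\vartheta\in[\theta/2,\theta]$.

Before $T'$, Lemmas 5 and 6 give $\dot\vartheta\le C_\epsilon/M$. Every tagged neuron has $\vartheta(T)<\theta/2$, and $T'\le C_\epsilon M/\ell$. So $\vartheta\le\theta/2+o(1)$ during this period.

After $T'$, Lemma 5 gives $\omega=\sigma-D_*+O(\theta)$, where $D_*=1-Y_*$. Each sign has mass $1/2+O(\theta)$. Lemma 6 becomes
$$
M|x|\,\dot\vartheta\le-\tfrac12(1+D_*^2)-(\sigma-D_*)D_*+C\theta=-\Big(\tfrac12+\sigma D_*-\tfrac12D_*^2\Big)+C\theta .
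$$
Since $0.6^3=0.216<0.4\,\kappa$, we have $0.6<Y_*<1$, that is, $0<D_*<0.4$. For both signs, the bracket exceeds $0.5-0.4-0.08=0.02$. Hence $\dot\vartheta<0$ when $\theta$ is small.

Thus all tagged neurons satisfy $\vartheta\le3\theta/4$ and $|z|\le C_\epsilon$ throughout $[T,T_2)$. Both inequalities in (16) hold with a uniform margin, and speeds are bounded for fixed $M$. Therefore $T_2=\infty$.

## D Proofs of the Results

**Result 1.** For all $t\ge T'$, tagged neurons satisfy $|u-\sigma e_m|\le2\theta$ and $z=1+\sigma Y_*+O(\theta)$. Their measure is at least $1-C\sqrt\epsilon\ge1-\theta$, and $T'\le C_\epsilon M/\log M$. Running the argument with a sufficiently small multiple of the prescribed $\theta$ gives the stated bounds. The final assertion follows because $\sigma$ is a fair sign under $\mu_0$. ∎

**Result 2.** The power series of $k$ has non-negative coefficients, and each power of $u\cdot w$ is a positive semidefinite kernel. Keeping only the term $r^2/2$ in (1) gives
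$$
\mathcal L(\mu_t)\ge\frac1{8\pi}\big\|M\,\mathbb E[ww^\top]-I\big\|_F^2\ge\frac{(\mathbb Ez_w^2-1)^2}{8\pi}.
$$
The second inequality evaluates the matrix on $\mathbf 1/\sqrt M$. Take $\theta$ to be a small absolute constant. By Lemma 5, $\mathbb Ez_w^2-1\ge0.36$ for all $t\ge T'$. At those times,
$$
\mathcal L(\mu_t)\ge\frac{0.36^2}{8\pi}>\frac1{200}.
$$
The loss is non-increasing, so the same bound holds at all earlier times. Finally, $\mathcal L(\nu)=0$. ∎

**Result 3.** Let $\mu_t^K$ be the empirical distribution of the finite network. For $K$ independent samples from a compactly supported law in $\mathbb R^M$ with $M\ge3$, the expected $W_1$ distance to that law is $O_M(K^{-1/M})$ (Fournier & Guillin, 2015). By (4), for a small absolute $c$,
$$
\sup_{t\le cM^{-2}\log K}W_1(\mu_t^K,\mu_t)\longrightarrow0\quad\text{in probability}.
$$
For fixed $M$, the loss is Lipschitz in $W_1$. The first claim therefore follows from the strict inequality in Result 2.

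For the second claim, Result 1 says that $\mu_t$ gives mass at least $1/2-\theta$ to the $\theta$-neighbourhood of each of the sets $\{e_m\}_m$ and $\{-e_m\}_m$. Once $W_1(\mu_t^K,\mu_t)\le\theta^2$, the measure $\mu_t^K$ gives mass at least $1/2-2\theta$ to each of their $2\theta$-neighbourhoods. These two neighbourhoods are disjoint, which gives the upper bound as well. ∎
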